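# The Exact Error of Norm-Constrained Deep Networks in Sparse Recovery

Claude

*Autonomous unpublished manuscript*

***Abstract*—Generalization bounds for networks that solve inverse problems are often stated in terms of the product $P$ of the Frobenius norms of the weight matrices. This paper determines how well a network with a given $P$ can reconstruct a sparse vector. We consider random $k$-sparse vectors in $\mathbb R^N$ and $n$ noisy Gaussian measurements, where $k$, $n$ and $P$ are powers of $N$. Away from a discrete set of critical exponents, we find the limit of the smallest error over all widths and all depths up to $N^{o(1)}$. It is the distance, under the law of the nonzero entries, from the function $t$ to the span of the monomials $t^j$ for which $nNk^{j-1}(1+N/n^j)\ll P^2$. The limit does not depend on the noise level or on the activation function, and one hidden layer attains it.**

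## I. Introduction

Many sensing systems are described by the linear model

$$\mathbf y=\mathbf A\mathbf x+\mathbf e, \tag{1}$$

where $\mathbf x\in\mathbb R^N$ is unknown, $\mathbf y\in\mathbb R^n$ is observed and $\mathbf e$ is noise. If $\mathbf x$ has only $k$ nonzero entries, Basis Pursuit Denoise (BPDN) can recover it stably with $n\ll N$ [1].

A deep neural network (DNN) can instead be trained to map $\mathbf y$ to $\mathbf x$. Amjad, Sokolić and Rodrigues [2] bound its generalization error in terms of $P=\prod_i\|\mathbf W_i\|_F$. Taking $P\le1$ and supposing that the training set is memorized, they suggest that only the noise limits the reconstruction error. They also contrast the phase transition of BPDN with the gradual degradation observed for DNNs. Their analysis does not say which reconstructions are possible with a given $P$.

Later work measures other resources. These include the depth needed for uniform scale-invariant recovery [3], the dimension needed by thresholding decoders [4], and the number of neurons needed to compute with superposed sparse features [5]. Approximation bounds under norm constraints are known for smooth and compositional targets [6], [7]. We know of no matching upper and lower bounds on the norm needed for sparse recovery, even with one hidden layer.

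This leads to two questions:

- *What is the smallest reconstruction error of a DNN whose Frobenius norm product is at most $P$?*
- *Does this error change gradually, and does depth reduce it?*

We answer both for Gaussian operators, when $k$, $n$ and $P$ grow as powers of $N$. Let $\nu$ be the law of the normalized nonzero entries, and assign to the monomial $t^j$, $j\ge1$, the price

$$P_j=\max\Big\{\sqrt{nNk^{j-1}},\ N(k/n)^{(j-1)/2}\Big\}. \tag{2}$$

The smallest error converges to

$$\operatorname{dist}_{L^2(\nu)}\big(t,\ \operatorname{span}\{t^j: P_j\ll P\}\big). \tag{3}$$

Here $P_1=N$ is the price of one thresholding unit per coordinate. Higher powers can be cheaper, but they distort the amplitudes. We show (i) how to compute each power at its price with one hidden layer, and (ii) that no network of depth $N^{o(1)}$ does better than combining the powers it can afford.

Section II gives the setup. Section III proves complexity bounds for general networks. Section IV proves (3) and compares it with BPDN. Section V concludes.

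## II. Setup

Let $\mathcal F(d,P)$ be the set of networks

$$f(\mathbf y)=\mathbf W_\ell\,\sigma\big(\cdots\sigma(\mathbf W_1\mathbf y+\mathbf b_1)\cdots\big)+\mathbf b_\ell,\qquad 2\le \ell\le d,\qquad \prod_{i=1}^{\ell}\|\mathbf W_i\|_F\le P .$$

The widths and biases are unrestricted. As usual in regression, the last layer is affine, and the prices (2) refer to this convention.

The activation $\sigma$ acts entrywise. We assume that it is 1-Lipschitz, is not affine, and has a derivative of bounded variation. This covers ReLU, the hyperbolic tangent and the sigmoid. Every $f\in\mathcal F(d,P)$ is $P$-Lipschitz.

For a given $\mathbf A$, the expected loss and its optimal value are

$$l(f)=\mathbb E_{\mathbf x,\mathbf e}\|f(\mathbf y)-\mathbf x\|,\qquad \mathcal E=\inf_{f\in\mathcal F(d,P)}l(f).$$

The network may depend on $\mathbf A$ in any way. A lower bound on $\mathcal E$ therefore holds for every training algorithm and every number of training samples.

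Throughout, $\|\cdot\|$ is the Euclidean or operator norm. The vectors $\mathbf a,\mathbf a'$ are independent with law $\mathcal N(0,\mathbf I_n/n)$, and the $\epsilon_i$ are independent uniform signs.

## III. Complexity Bounds: General Case

We first show that a unit of a network with small norm cannot adapt much to a large set of random vectors. Constants in this section depend only on $\sigma$.

**Definition 1.** Let $\Phi$ consist of the maps $s\mapsto\pm s$ and

$$s\mapsto\pm\frac{\sigma(cs+b)-\sigma(b)}c,\qquad c>0,\ b\in\mathbb R .$$

Let $\mathcal G_1$ be the set of linear functionals on $\mathbb R^n$ of norm at most one. Let $\mathcal G_{\ell+1}$ be the convex hull of $\{\phi\circ g:\phi\in\Phi,\ g\in\mathcal G_\ell\}$, closed under locally uniform convergence. A function $h:\mathbb R^n\to\mathbb R$ is an *atom* if

$$h(\mathbf z+s\,\cdot)-h(\mathbf z)\in|s|\,\mathcal G_d\qquad\text{for all }\mathbf z\in\mathbb R^n,\ s\in\mathbb R. \tag{4}$$

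The sets $\mathcal G_\ell$ increase with $\ell$. Each is a symmetric, convex, compact set of 1-Lipschitz functions vanishing at $0$. In particular, each is closed under averaging, and atoms are 1-Lipschitz.

**Lemma 1.** *Every $f\in\mathcal F(d,P)$ has the form $f=\mathbf b+\sum_i\mathbf v_ih_i$, where the $h_i$ are atoms and $\sum_i\|\mathbf v_i\|\le P$.*

*Proof:* Say that $h$ has type $(\ell,p)$ if $h(\mathbf z+s\,\cdot)-h(\mathbf z)\in|s|p\,\mathcal G_\ell$ for all $\mathbf z,s$. Then $\sigma\circ h$ has type $(\ell+1,p)$, by taking $c=|s|p$ and $b=h(\mathbf z)$ in Definition 1. The case $sp=0$ is trivial.

By induction and Cauchy–Schwarz, a pre-activation in layer $\ell$ with weight row $\mathbf w$ has type $(\ell,\|\mathbf w\|\prod_{i<\ell}\|\mathbf W_i\|_F)$. In a network with $\ell$ layers, the nonconstant units of the last hidden layer are thus of the form $p_ih_i$, with $h_i$ an atom and $\sum_ip_i^2\le\prod_{i<\ell}\|\mathbf W_i\|_F^2$. Cauchy–Schwarz applied to the columns of $\mathbf W_\ell$ finishes the proof. ∎

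The next lemma adapts the argument of Golowich, Rakhlin and Shamir [8] to unrestricted biases and non-homogeneous activations.

**Lemma 2.** *If $\|\mathbf u_i\|\le2$ for $i\le m$, then*

$$\mathbb E\sup_{g\in\mathcal G_d}\sum_i\epsilon_ig(\mathbf u_i)\le C\sqrt{dm\log(2m)}.$$

*Proof:* The bound is trivial for $m<d$, so let $m\ge d$.

We first cover $\Phi$. Choose $O(m)$ points $\beta_r$ such that $\sigma'$ oscillates by at most $1/m$ on each complementary open interval. The $O(m^2)$ affine functions $(c,b)\mapsto ci/m+b-\beta_r$, with $|i|\le2m$, have $O(m^4)$ sign patterns. A pattern determines every value $\sigma'(ci/m+b)$ to within $1/m$. Since $\sigma'$ has bounded variation, Riemann sums then determine $\int_0^s\sigma'(cu+b)\,du$ to within $C/m$ for $|s|\le2$. Hence $\Phi$ contains a $C/m$-net for the uniform norm on $[-2,2]$ of size at most $Cm^4$.

For $\lambda>0$ put $E_\ell=\mathbb E\exp(\lambda\sup_{g\in\mathcal G_\ell}\sum_i\epsilon_ig(\mathbf u_i))$. Closed convex hulls do not change the supremum. By the contraction inequality [9, eq. (4.20)], composing every $g$ with one fixed 1-Lipschitz function vanishing at $0$ does not increase $E_\ell$. Summing over the net gives

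$$E_{\ell+1}\le Cm^4e^{C\lambda}E_\ell .$$

The bounded differences inequality gives $E_1\le\exp(2\lambda\sqrt m+2\lambda^2m)$. The expectation in the lemma is therefore at most

$$\lambda^{-1}\log E_d\le2\sqrt m+2\lambda m+Cd+C\lambda^{-1}d\log(2m).$$

Take $\lambda=\sqrt{d\log(2m)/m}$. ∎

**Theorem 1.** *Let $\mathbf a_1,\dots,\mathbf a_m$ be independent copies of $\mathbf a$, and let $\Omega$ be the event that all of them have norm at most $2$. For $0<\delta\le1$ put*

$$Y=\sup_{g\in\mathcal G_d}\Big|\frac1m\sum_ig(\mathbf a_i)-\mathbb Eg(\mathbf a)\Big|,$$

$$Z(\delta)=\sup\Big\{\Big(\sum_ig(\mathbf a_i)^2\Big)^{1/2}:\ g\in\mathcal G_d+\mathbb R,\ \mathbb Eg(\mathbf a)^2\le\delta^2\Big\}.$$

*Then, with $\Gamma=C\sqrt d\log^2(2m)$,*

$$\mathbb E[Y1_\Omega]\le\Gamma/\sqrt m+Ce^{-cn},\qquad \mathbb E[Z(\delta)1_\Omega]\le\delta\sqrt m+\Gamma .$$

*Proof:* Write $\bar g(\mathbf u)=g(\mathbf u)1_{\{\|\mathbf u\|\le2\}}$. For $g\in\mathcal G_d$ we have $|\mathbb Eg(\mathbf a)-\mathbb E\bar g(\mathbf a)|\le Ce^{-cn}$. The first bound follows from symmetrization and Lemma 2.

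For the second bound we use the key lemma of Srebro, Sridharan and Tewari [10, Sec. 2], specialized to the square loss. For a class $\mathcal H$ of real functions, let

$$\mathfrak R=\sup_{\mathbf u_1,\dots,\mathbf u_m}\mathbb E\sup_{h\in\mathcal H}\Big|\sum_i\epsilon_ih(\mathbf u_i)\Big| .$$

Their lemma states that, for any points $\mathbf u_i$ and any $R$,

$$\mathbb E\sup\Big\{\sum_i\epsilon_ih(\mathbf u_i)^2:\ h\in\mathcal H,\ \sum_ih(\mathbf u_i)^2\le R^2\Big\}\le\frac{CR\log^{3/2}(64m)}{\sqrt m}\,\mathfrak R. \tag{5}$$

Let $\mathcal H$ consist of the truncations $\bar g$ of the functions in the definition of $Z(\delta)$. These functions satisfy $|g(0)|\le\mathbb E|g(\mathbf a)|+\mathbb E\|\mathbf a\|\le2$. Lemma 2 therefore gives $\mathfrak R\le C\sqrt{dm\log(2m)}$.

Put $\bar Z^2=\sup_{h\in\mathcal H}\sum_ih(\mathbf a_i)^2$. Symmetrize, and apply (5) conditionally on the sample with $R=\bar Z$. This gives $\mathbb E\bar Z^2\le m\delta^2+\Gamma\,\mathbb E\bar Z$, so $\mathbb E\bar Z\le\delta\sqrt m+\Gamma$. Finally, $\bar Z=Z(\delta)$ on $\Omega$. ∎

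Bounds of this kind are usually applied to training samples. They have also been used to prove approximation lower bounds for smoothness classes [6]. We will apply Theorem 1 to the columns of $\mathbf A$.

## IV. Reconstruction Error Bounds for Inverse Problems

We study (1) with $\mathbf A$, $\mathbf x$ and $\mathbf e$ independent and distributed as follows:

- The columns $\mathbf a_1,\dots,\mathbf a_N$ of $\mathbf A$ are independent copies of $\mathbf a$.
- The indices $I_1,\dots,I_k$ are distinct and uniformly random. We set $x_{I_r}=t_r/\sqrt k$, and the other entries are zero. The $t_r$ are drawn independently from a fixed law $\nu$ on $[-1,1]$. Thus $\mathbf x$ is $k$-sparse and $\|\mathbf x\|\le1$.
- The noise has law $\mathcal N(0,\eta^2\mathbf I_n/n)$ for a fixed $\eta>0$.

We let $N\to\infty$ with

$$k=N^{\alpha+o(1)},\qquad n=N^{\beta+o(1)},\qquad P=N^{\gamma+o(1)},\qquad 2\le d\le N^{o(1)}, \tag{6}$$

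where $0<\alpha<\beta<1$. Constants may now depend on all fixed parameters, but not on $N$. "With high probability" means with probability tending to one over $\mathbf A$.

The exponent of the price (2) is $\gamma_j=\max\{\gamma_j^+,\gamma_j^-\}$, where

$$\gamma_j^+=\frac{1+\beta+(j-1)\alpha}2,\qquad \gamma_j^-=1-\frac{(j-1)(\beta-\alpha)}2 .$$

Note that $\gamma_1=1$. For a finite set $J$ of positive integers, possibly empty, let

$$\Delta(J)=\min_{(c_j)}\Big\|t-\sum_{j\in J}c_jt^j\Big\|_{L^2(\nu)} .$$

**Theorem 2.** *(Achievability) Let $J=\{j\ge1:\gamma_j<\gamma\}$. With high probability, some network in $\mathcal F(2,P)$ has loss at most $\Delta(J)+o(1)$.*

*Proof:* **Step 1: mixtures.** A *mixture* is a map

$$\mathbf y\mapsto\int\mathbf v\,[\sigma(\langle\mathbf w,\mathbf y\rangle+b)-\sigma(b)]\,d\Pi(\mathbf v,\mathbf w,b),$$

where $\Pi$ is a finite positive measure. Its *cost* is $\int\|\mathbf v\|\|\mathbf w\|\,d\Pi$. Costs add when mixtures are added.

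It suffices to find a mixture of cost less than $P$ with the required loss. Indeed, sampling from $\Pi$ and the law of large numbers give finite mixtures whose losses and costs converge to those of the original. In a finite mixture, discard the constant neurons and replace neuron $i$ by $\lceil R\|\mathbf v_i\|/\|\mathbf w_i\|\rceil$ copies that share its output weight equally. The function is unchanged, and $\|\mathbf W_1\|_F\|\mathbf W_2\|_F\to\sum_i\|\mathbf v_i\|\|\mathbf w_i\|$ as $R\to\infty$.

**Step 2: a scalar monomial.** Fix $j\in J$ and an integer $Q>j$. Convolve $\sigma$ with the derivative of a smooth, compactly supported mollifier. If the support is small enough, the result $\bar\sigma$ is nonconstant, because $\sigma$ is not affine. It is also smooth and bounded, so $\bar\sigma^{(j)}(b_0)\ne0$ for some $b_0$.

Solve the Vandermonde system

$$\sum_{q=1}^Q\pi_qq^i=1_{\{i=j\}}\,\frac{j!}{\bar\sigma^{(j)}(b_0)},\qquad1\le i\le Q,$$

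and put $\chi(s)=\sum_q\pi_q[\bar\sigma(b_0+qs)-\bar\sigma(b_0)]$. For $T>0$, the function $\chi_T(s)=T^j\chi(s/T)$ is a scalar mixture of cost at most $CT^{j-1}$. By Taylor's theorem and the boundedness of $\chi$,

$$|\chi_T(s)|\le CT^j,\qquad|\chi_T(s)-s^j|\le CT^j|s/T|^Q\qquad(s\in\mathbb R). \tag{7}$$

**Step 3: the $j$-th power of every entry.** Fix $0<\varepsilon<(\beta-\alpha)/2$. Put $T_1=N^\varepsilon$ and $T_2=N^\varepsilon\sqrt{k/n}$, so that $T_2\to0$. Write $\hat{\mathbf a}_i=\mathbf a_i/\|\mathbf a_i\|$ and $s_i=\sqrt k\langle\hat{\mathbf a}_i,\mathbf y\rangle$. With $\mathbf w\sim\mathcal N(0,\mathbf I_n)$ and $\mathrm{He}_j$ the monic Hermite polynomial, define

$$F^{(j)}_i(\mathbf y)=\frac{k^{(j-1)/2}}{j!}\,\mathbb E_{\mathbf w}\big[\mathrm{He}_j(\langle\mathbf w,\hat{\mathbf a}_i\rangle)\,\chi_{T_1}(\langle\mathbf w,\mathbf y\rangle)\big]-\frac{\chi_{T_2}(s_i)}{\sqrt k}. \tag{8}$$

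All $N$ outputs share the neurons of the first term. Since $\mathbb E\|\mathbf w\|^2=n$ and $\mathbb E\sum_i\mathrm{He}_j(\langle\mathbf w,\hat{\mathbf a}_i\rangle)^2=j!N$, Cauchy–Schwarz bounds its cost by $CT_1^{j-1}\sqrt{nNk^{j-1}}$. The second terms together cost at most $CNT_2^{j-1}$. So $F^{(j)}$ has cost at most $N^{\gamma_j+(j-1)\varepsilon+o(1)}$, which is $o(P)$ for small $\varepsilon$.

Gaussian integration by parts gives

$$\mathbb E_{\mathbf w}[\mathrm{He}_j(\langle\mathbf w,\hat{\mathbf a}_i\rangle)\langle\mathbf w,\mathbf y\rangle^j]=j!\,\langle\hat{\mathbf a}_i,\mathbf y\rangle^j .$$

Together with (7), this yields

$$F_i^{(j)}(\mathbf y)=\frac{s_i^j-\chi_{T_2}(s_i)}{\sqrt k}+O\big(k^{(j-1)/2}T_1^{j-Q}\|\mathbf y\|^Q\big).$$

Now average over $\mathbf A$ as well as $\mathbf x$ and $\mathbf e$. Each moment of $\|\mathbf y\|$ is bounded. Given $\mathbf x$ and $\mathbf a_i$, the variable $s_i$ is Gaussian with mean $\sqrt kx_i\|\mathbf a_i\|$ and variance at most $(1+\eta^2)k/n$. There are two cases:

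- If $i\notin\{I_1,\dots,I_k\}$, then (7) bounds the mean square of $s_i^j-\chi_{T_2}(s_i)$ by $CN^{-2\varepsilon Q}$.
- If $i=I_r$, then $s_i^j-t_r^j\to0$ in mean square, and $|\chi_{T_2}(s_i)|\le CT_2^j\to0$.

For $Q$ large enough it follows that

$$\mathbb E\sum_i\Big(F^{(j)}_i(\mathbf y)-k^{-1/2}(\sqrt kx_i)^j\Big)^2\to0. \tag{9}$$

**Step 4: combining powers.** Let $p(t)=\sum_{j\in J}c_jt^j$ attain $\Delta(J)$. The mixture $\sum_jc_jF^{(j)}$ has cost $o(P)$. By (9) and Markov's inequality, with high probability its loss is at most

$$\mathbb E\Big(\frac1k\sum_r(t_r-p(t_r))^2\Big)^{1/2}+o(1)\le\Delta(J)+o(1).$$

This proves the theorem. ∎

The two terms of (8) explain the two parts of the price (2). The first raises all correlations to the power $j$, and the second cancels what remains off the support. Suppressing interference by taking powers is familiar from dense associative memories [11]. That weight norms favour neurons shared between outputs was shown in [12].

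We next show that no other strategy does better.

**Theorem 3.** *(Converse) Let $J=\{j\ge1:\gamma_j\le\gamma\}$. For every $\varepsilon>0$, with high probability, $\mathcal E\ge\Delta(J)-\varepsilon$.*

*Proof:* The plan is to show that the mean output on the support is nearly a polynomial in the amplitude. Gaussian smoothing and Theorem 1 exclude the high degrees. The low degrees are excluded because the noise imitates entries of very small amplitude, on which the output must be small.

If $\gamma\ge1$, then $1\in J$ and there is nothing to prove. Let $\gamma<1$.

**Step 1: parameters.** Let $D$ be the number of $j\ge1$ with $\gamma_j^+\le\gamma$. Let $M$ be the number of $j\in\{1,\dots,D\}$ with $\gamma_j^->\gamma$. Then $J=\{M+1,\dots,D\}$. Put

$$\tau=\eta\sqrt{k/n},\qquad\kappa=1+\tau^{1-M},\qquad\delta=\kappa^{-1}(nk^D)^{-1/2}.$$

There is $c>0$ such that, for large $N$,

$$\frac{P}{\sqrt{nNk^D}}\le N^{-c},\qquad\frac{P\kappa}N\le N^{-c},\qquad\tau^{-M}\sqrt{k/N}\le N^{-c}. \tag{10}$$

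The first quantity has exponent $\gamma-\gamma_{D+1}^+<0$. If $M=0$, the other two bounds follow from $\gamma<1$ and $\alpha<1$. If $M\ge1$, their exponents are $\gamma-\gamma_M^-$ and $\gamma_1^+-\gamma_M^-$. Both are negative, since $\gamma_1^+\le\gamma<\gamma_M^-$.

Fix an integer $L$. We condition on $\mathcal C=(t_1,\dots,t_k,I_{L+1},\dots,I_k)$, which leaves $I_1,\dots,I_L$ and $\mathbf e$ random. Put

$$\mathbf t=(t_1,\dots,t_L),\qquad U=\{1,\dots,N\}\setminus\{I_{L+1},\dots,I_k\},\qquad\mathbf z=k^{-1/2}\sum_{r>L}t_r\mathbf a_{I_r},$$

and $m=|U|=N-k+L$. Let $Y_U$ and $Z_U(\delta)$ be the quantities of Theorem 1 for the columns indexed by $U$.

By standard Gaussian bounds, with high probability

$$\max_i\|\mathbf a_i\|\le2,\qquad\|\mathbf A\|^2\le9N/n. \tag{11}$$

The set $U$ is independent of $\mathbf A$. By Theorem 1, Fubini's theorem and Markov's inequality, with high probability we also have

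$$\mathbb E_UY_U\le N^{-1/2+o(1)},\qquad\mathbb E_UZ_U(\delta)\le N^{o(1)}(1+\delta\sqrt N). \tag{12}$$

Fix an $\mathbf A$ satisfying (11) and (12). Since $\Delta(J)\le1$, we need only consider $f\in\mathcal F(d,P)$ with $l(f)\le1$. All estimates below are uniform in such $\mathbf A$ and $f$.

**Step 2: reduction to $L$ coordinates.** For $r\le L$ let

$$S_r(f)=\sqrt k\,\mathbb E[f_{I_r}(\mathbf y)\mid\mathcal C].$$

Form $\lfloor k/L\rfloor$ disjoint blocks of length $L$ from $I_1,\dots,I_k$. Cauchy–Schwarz across the blocks, their exchangeability and Jensen's inequality give

$$l(f)\ge\sqrt{\lfloor k/L\rfloor/k}\ \mathbb E\big\|\mathbf t-(S_r(f))_{r\le L}\big\|.$$

Let $V\subseteq\mathbb R^L$ be the span of the vectors $(t_r^j)_{r\le L}$, $j\in J$. Let $\boldsymbol\lambda$ be the normalized component of $\mathbf t$ orthogonal to $V$, or $0$ if that component vanishes. Then

$$l(f)\ge\sqrt{\lfloor k/L\rfloor/k}\,\Big(\mathbb E\operatorname{dist}(\mathbf t,V)-\mathbb E\sum_r\lambda_rS_r(f)\Big). \tag{13}$$

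We will show that the last expectation tends to zero.

**Step 3: small amplitudes hidden in the noise.** For $s=0,\dots,D$ put $\theta_s=s\tau/(D+1)$. With the convention $0^0=1$, define $\mu_0,\dots,\mu_D$ by

$$\sum_s\mu_s\theta_s^j=\sum_r\lambda_rt_r^j,\qquad0\le j\le D. \tag{14}$$

Dividing equation $j$ by $\tau^j$ gives a fixed Vandermonde system. Its right side vanishes for $M<j\le D$. Hence

$$|\mu_s|\le C\tau^{-M},\qquad\Big|\sum_s\mu_s\Big|\le\sqrt L. \tag{15}$$

Let $K_{s,i}$ be the density of

$$\mathcal N\big(\theta_s\mathbf a_i/\sqrt k,\ (\eta^2-\theta_s^2/k)\mathbf I_n/n\big)$$

with respect to the law of $\mathbf e$. Write $\boldsymbol\xi=\sqrt n\,\mathbf e/\eta$ and $\rho=\theta_s/(\eta\sqrt k)\le n^{-1/2}$. Then $K_{s,i}(\mathbf e)=\mathcal M_\rho(\sqrt n\,\mathbf a_i,\boldsymbol\xi)$, where

$$\mathcal M_\rho(\mathbf u,\mathbf u')=(1-\rho^2)^{-n/2}\exp\frac{2\rho\langle\mathbf u,\mathbf u'\rangle-\rho^2(\|\mathbf u\|^2+\|\mathbf u'\|^2)}{2(1-\rho^2)}$$

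is the Mehler kernel. Its semigroup property and (11) give

$$\mathbb E[K_{s,i}K_{s,i'}]=\mathcal M_{\rho^2}(\sqrt n\,\mathbf a_i,\sqrt n\,\mathbf a_{i'})=1+n\rho^2\langle\mathbf a_i,\mathbf a_{i'}\rangle+O\big(\langle\mathbf a_i,\mathbf a_{i'}\rangle^2+1/n\big).$$

In particular, $\mathbb EK_{s,i}^2\le C$. Since $\sum_{i'}\langle\mathbf a_i,\mathbf a_{i'}\rangle^2\le4\|\mathbf A\|^2$, the symmetric matrix of remainders has absolute row sums at most $CN/n$. The covariance matrix of $\mathbf K_s=(K_{s,i})_{i\le N}$ therefore has norm at most $CN/n$. So for every bounded function $R$,

$$\sum_i\big(\mathbb E[(K_{s,i}(\mathbf e)-1)R(\mathbf e)]\big)^2\le C\,\frac Nn\,\|R\|_\infty^2. \tag{16}$$

Define

$$B_s(f)=\frac{\sqrt k}m\sum_{i\in U}\mathbb E[K_{s,i}(\mathbf e)f_i(\mathbf y)\mid\mathcal C].$$

We claim that $B_s(f)$ is small. The formula for $\mathcal M_\rho$ gives $K_{s,i}\le2\exp(2|\langle\mathbf a_i,\boldsymbol\xi\rangle|)$. Hence $\|\mathbf K_s\|\le N^{1/2+o(1)}$ outside an event of probability $N^{-10}$.

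We also have $\mathbb E\|f(\mathbf y)\|\le2$. Since $f$ is $P$-Lipschitz, (11) then gives $(\mathbb E\|f(\mathbf y)\|^4)^{1/4}\le CN^{3/2}$. By Hölder's inequality, the exceptional event contributes at most $CN^{1/2}N^{3/2}N^{-5/2}$ to $\mathbb E[\|\mathbf K_s\|\|f(\mathbf y)\|]$. This expectation is therefore at most $N^{1/2+o(1)}$. By (15) and (10),

$$\mathbb E\Big|\sum_s\mu_sB_s(f)\Big|\le N^{o(1)}\tau^{-M}\sqrt{k/N}\to0. \tag{17}$$

**Step 4: reduction to one atom.** Consider the linear functional

$$\Lambda(f)=\sum_r\lambda_rS_r(f)-\sum_s\mu_sB_s(f).$$

It vanishes on constant maps, by (14) with $j=0$. For an atom $h$ we have $\Lambda(\mathbf vh)=m^{-1}\sum_{i\in U}v_iq_i(h)$, where

$$q_i(h)=\sqrt k\Big(\sum_r\lambda_r\mathbb E[h(\mathbf y)\mid\mathcal C,I_r=i]-\sum_s\mu_s\mathbb E[K_{s,i}(\mathbf e)h(\mathbf y)\mid\mathcal C]\Big).$$

Write $\mathbf q(h)=(q_i(h))_{i\in U}$. Lemma 1 gives

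$$|\Lambda(f)|\le\frac Pm\sup_{h\text{ atom}}\|\mathbf q(h)\|. \tag{18}$$

**Step 5: a Gaussian version of $\mathbf q(h)$.** Put $\omega^2=\eta^2+\|\mathbf t\|^2/k$, and define

$$H(\theta,\mathbf u)=\mathbb E_{\mathbf a'}\,h\Big(\mathbf z+\frac{\theta\,\mathbf u}{\sqrt k}+\sqrt{\omega^2-\theta^2/k}\ \mathbf a'\Big),$$

$$g(\mathbf u)=\sqrt k\Big(\sum_r\lambda_rH(t_r,\mathbf u)-\sum_s\mu_sH(\theta_s,\mathbf u)\Big).$$

Averaging (4) shows that $\sqrt k\,H(\theta,\cdot)\in|\theta|\mathcal G_d+\mathbb R$. By (15), it follows that $g\in C\kappa\,\mathcal G_d+\mathbb R$.

Let $h(\mathbf z+\omega\mathbf a)=\sum_{j\ge0}h^{(j)}(\mathbf a)$ be the orthogonal decomposition by Hermite degree. The Gaussian Poincaré inequality gives $\sum_{j\ge1}\mathbb Eh^{(j)}(\mathbf a)^2\le\omega^2/n$. The function $H(\theta,\cdot)$ is obtained from $h(\mathbf z+\omega\,\cdot)$ by the Gaussian noise operator with correlation $\theta/(\omega\sqrt k)$. That operator multiplies $h^{(j)}$ by the $j$-th power of the correlation. Thus

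$$g=\sqrt k\sum_{j\ge0}(\omega\sqrt k)^{-j}\Big(\sum_r\lambda_rt_r^j-\sum_s\mu_s\theta_s^j\Big)h^{(j)}.$$

The bracket vanishes for $j\le D$, by (14). It is bounded uniformly in $j>D$, by (15) and $\tau\le1$. Hence $\mathbb Eg(\mathbf a)^2\le C/(nk^D)=C\kappa^2\delta^2$. For a large enough constant $C$, the function $g/(C\kappa)$ is therefore admissible in the definition of $Z_U(\delta)$, and

$$\big\|(g(\mathbf a_i))_{i\in U}\big\|\le C\kappa Z_U(\delta). \tag{19}$$

The dependence of $h$ and $\mathbf z$ on $\mathbf A$ does no harm, because $Z_U(\delta)$ is a supremum over a fixed class.

**Step 6: comparing $\mathbf q(h)$ with $g$.** On the columns of $\mathbf A$, members of $\mathcal G_d$ are bounded by $2$. If at most $L$ indices are removed from $U$, the average of such a function over the remaining columns differs from its Gaussian mean by at most $Y'=Y_U+C/N$.

Given the other indices, each of $I_1,\dots,I_L$ is uniform on a set of this kind. By (4), replacing its column by a fresh copy of $\mathbf a$ changes the conditional mean of $h(\mathbf y)$ by at most $Y'/\sqrt k$. This holds for every value of the remaining summands of $\mathbf y$. Replacing the columns one at a time gives

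$$\big|\mathbb E[h(\mathbf y)\mid\mathcal C,I_r=i]-H(t_r,\mathbf a_i)\big|\le LY'/\sqrt k .$$

In the same way, the function

$$R(\mathbf e)=\mathbb E[h(\mathbf y)\mid\mathcal C,\mathbf e]-\mathbb E_{\mathbf a'}h\big(\mathbf z+\mathbf e+\|\mathbf t\|\mathbf a'/\sqrt k\big)$$

satisfies $\|R\|_\infty\le LY'/\sqrt k$. By the definition of $K_{s,i}$,

$$\mathbb E[K_{s,i}(\mathbf e)h(\mathbf y)\mid\mathcal C]=H(\theta_s,\mathbf a_i)+\mathbb E_{\mathbf e}R+\mathbb E_{\mathbf e}[(K_{s,i}-1)R].$$

Sum these identities with the weights $\mu_s$. Bound the middle term by the second part of (15), and the last term by the first part of (15) and (16). Since $n^{-1/2}\le\tau$ for large $N$, we obtain

$$\big\|\mathbf q(h)-(g(\mathbf a_i))_{i\in U}\big\|\le CY'\big(\sqrt N+\tau^{-M}\sqrt{N/n}\big)\le C\kappa\sqrt N\,Y'. \tag{20}$$

**Step 7: conclusion.** Combining (18)–(20) with (12) and (10) gives

$$\mathbb E|\Lambda(f)|\le N^{o(1)}\Big(\frac{P\kappa}N+\frac P{\sqrt{nNk^D}}\Big)\to0 .$$

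With (17), this shows that $\mathbb E\sum_r\lambda_rS_r(f)\to0$. By (13), for each fixed $L$ we have, with high probability,

$$\mathcal E\ge L^{-1/2}\,\mathbb E\operatorname{dist}(\mathbf t,V)-o(1).$$

Choose among the monomials $t^j$, $j\in J$, a basis of their span in $L^2(\nu)$. Their sample vectors span $V$ almost surely. The law of large numbers, applied to the empirical inner products among these monomials and $t$, gives $L^{-1/2}\operatorname{dist}(\mathbf t,V)\to\Delta(J)$ almost surely as $L\to\infty$. These variables are bounded by one, so their means also converge. Taking $L$ large finishes the proof. ∎

The two theorems together prove (3).

**Corollary 1.** *(Exact error) If $\gamma\notin\{\gamma_1,\gamma_2,\dots\}$, then*

$$\mathcal E\to\Delta(\{j:\gamma_j<\gamma\})\quad\text{in probability.}$$

We can now read off the thresholds. Let $\Delta_0=\|t\|_{L^2(\nu)}$ be the limiting loss of the zero estimator, and let $\gamma_*=\min_j\gamma_j$.

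**Corollary 2.** *(Thresholds)*

1. *If $\gamma<\gamma_*$, then $\mathcal E\to\Delta_0$. Moreover $\gamma_*\ge\frac12(1+\alpha/\beta+\beta-\alpha)$, with equality when $1/\beta$ is an integer.*
2. *If $\nu$ is the point mass at $1$, the limit drops from $1$ to $0$ at $\gamma_*$. If $\nu$ is uniform on $\{\pm1\}$, it does so at $\min_{j\text{ odd}}\gamma_j$.*
3. *If $\nu$ has infinite support, then $\mathcal E$ stays bounded away from zero for $\gamma<1$ and tends to zero for $\gamma>1$.*
4. *If $\alpha+\beta\ge1$, then for every $\nu$ the limit drops from $\Delta_0$ to $0$ at $\gamma=1$.*
5. *If $\nu$ is uniform on $[0,1]$ and $J=\{p,\dots,q\}$ is nonempty, then*

$$\frac{\Delta(J)}{\Delta_0}=\frac{(p-1)p(p+1)}{q(q+1)(q+2)}.$$

*Proof:* For 1), the set $J$ is empty when $\gamma<\gamma_*$. The convex combination $(1-\alpha/\beta)\gamma_j^++(\alpha/\beta)\gamma_j^-$ equals the stated bound for every $j$, and $\gamma_j^+=\gamma_j^-$ when $j=1/\beta$.

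For 2), every monomial equals $t$ under the first law. Under the second law, odd monomials equal $t$ and even ones are orthogonal to it.

For 3), if $1\notin J$, then $t-\sum_{j\in J}c_jt^j$ is a nonzero polynomial and cannot vanish on an infinite set.

For 4), we have $\gamma_j^+\ge1$ for all $j\ge2$.

For 5), the classical Müntz formula gives $3^{-1/2}\prod_{j\in J}(j-1)/(j+2)$ for the distance in $L^2[0,1]$ from $t$ to the span of the $t^j$, $j\in J$. The product telescopes. ∎

Table I shows the resulting staircase in one example.

**TABLE I.** Limiting relative error for $k\approx N^{0.1}$, $n\approx N^{0.3}$ and $\nu$ uniform on $[0,1]$.

| Norm exponent $\gamma$ | Affordable degrees | $\lim\mathcal E/\Delta_0$ |
|---|---|---|
| below $0.80$ | none | $1$ |
| $(0.80,0.85)$ | $3,4$ | $1/5$ |
| $(0.85,0.90)$ | $3,4,5$ | $4/35$ |
| $(0.90,0.95)$ | $2,\dots,6$ | $1/56$ |
| $(0.95,1)$ | $2,\dots,7$ | $1/84$ |
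| above $1$ | include $1$ | $0$ |

Polynomial staircases are known for kernel and random feature models [13], where the degrees become available in increasing order. Polynomial approximation also underlies norm lower bounds for networks with one hidden layer [14]. Corollary 1 differs in two ways. It covers deep networks in which every weight is optimized. Also, the degrees can become available from the middle outwards, with the linear term arriving last.

The dependence on the number of measurements is neither gradual nor monotone. In the setting of Table I with $\gamma=0.82$, raising $\beta$ from $0.3$ to $0.7$ raises the relative error from $1/5$ to $1$. The same energy is spread over more coordinates, so a typical neuron needs larger weights to respond to it.

We finish with the comparison to BPDN. Conditioning the noise on $\|\mathbf e\|\le2\eta$ places our model within the bounded-noise setting of [2]. It changes $\mathcal E$ by $o(1)$, because the discarded event has exponentially small probability and the Lipschitz constants are polynomial in $N$.

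If the restricted isometry constant $\delta_{2k}$ of $\mathbf A$ is below $\sqrt2-1$, then BPDN with tolerance $2\eta$ has error at most $C\eta$, where $C$ depends only on $\delta_{2k}$ [1]. Under (6), $\delta_{2k}\to0$ in probability. Thus, if $\nu$ has infinite support, $\gamma<1$ and $\eta$ is small, BPDN is more accurate than every network in $\mathcal F(d,P)$.

At the budget $P\le1$ considered in [2], no network is asymptotically better than the zero estimator. For small $\eta$ and large $N$, the memorization hypothesis used there must therefore fail on large training sets. For $\gamma>1$, on the other hand, the optimal error tends to zero at every fixed noise level.

## V. Conclusions

We have found the limiting error of the best network with a given Frobenius norm product in Gaussian sparse recovery. The budget determines which powers of the signal entries can be computed, and the error is that of the best combination of these powers. The error has sharp transitions in both the budget and the number of measurements. Depth up to $N^{o(1)}$ does not move them.

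At the critical exponents $\gamma=\gamma_j$, Theorems 2 and 3 only bracket the error. The converse also uses a Gaussian operator and Gaussian noise of a fixed positive level. Structured operators, noiseless measurements and larger depths remain open.

## References

[1] E. J. Candès, "The restricted isometry property and its implications for compressed sensing," *Comptes Rendus Mathématique*, vol. 346, pp. 589–592, 2008.

[2] J. Amjad, J. Sokolić, and M. R. D. Rodrigues, "On deep learning for inverse problems," in *Proc. EUSIPCO*, 2018.

[3] S. Bamberger, R. Heckel, and F. Krahmer, "Approximating positive homogeneous functions with scale invariant neural networks," arXiv:2308.02836, 2023.

[4] M. I. Ivanitskiy, J. Jasper, E. J. King, and D. G. Mixon, "Towards a mathematical theory of superposition," arXiv:2608.27540, 2026.

[5] M. Adler and N. Shavit, "On the complexity of neural computation in superposition," arXiv:2409.15318, 2024.

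[6] Y. Jiao, Y. Wang, and Y. Yang, "Approximation bounds for norm constrained neural networks with applications to regression and GANs," *Applied and Computational Harmonic Analysis*, vol. 65, 2023.

[7] S. Huang, L. Fiorito, L. Rosasco, and T. Poggio, "Learning sparse compositional functions with norm-constrained neural networks," arXiv:2605.25608, 2026.

[8] N. Golowich, A. Rakhlin, and O. Shamir, "Size-independent sample complexity of neural networks," in *Proc. COLT*, 2018.

[9] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[10] N. Srebro, K. Sridharan, and A. Tewari, "Optimistic rates for learning with a smooth loss," arXiv:1009.3896. Conference version: "Smoothness, low noise and fast rates," in *Proc. NIPS*, 2010.

[11] D. Krotov and J. J. Hopfield, "Dense associative memory for pattern recognition," in *Proc. NIPS*, 2016.

[12] J. Shenouda, R. Parhi, K. Lee, and R. D. Nowak, "Variation spaces for multi-output neural networks: Insights on multi-task learning and network compression," *Journal of Machine Learning Research*, vol. 25, 2024.

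[13] B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari, "Linearized two-layers neural networks in high dimension," *Annals of Statistics*, vol. 49, no. 2, 2021.

[14] S. Parkinson, G. Ongie, R. Willett, O. Shamir, and N. Srebro, "Depth separation in norm-bounded infinite-width neural networks," arXiv:2402.08808, 2024.
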